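\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{\mathbb{R}}
\def\normal{{\sf N}}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\Tr{{\sf Tr}}
\def\proj{{\sf P}^{\perp}}
\def\hth{\hat{\theta}}
\def\xtil{\tilde{x}}
\def\Ball{{\sf Ball}}
\def\ropt{r^{\rm opt}}
\def\cX{{\cal X}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\newcommand{\Smooth}{\textsc{SmoothExplore}}
\newcommand{\BallEx}{\textsc{BallExplore}}
\newcommand\norm[1]{\lVert{#1}\rVert}

\begin{document}

\title{Linear Bandits in High Dimension:\\ A Short Proof of the Reward Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A recommendation system must often serve a user who has given fewer ratings
than her profile has parameters. Deshpande and Montanari modeled this situation
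as a $p$-dimensional linear bandit with a Gaussian prior. They proved that the
best cumulative reward after $t$ rounds is then of order $t^{3/2}p^{-1/2}$, and
that their policy \Smooth{} attains this order.

We give a short proof of their theorem. Its main step is Jensen's inequality for
one random vector in the plane, and it uses no concentration inequality. The
proof also improves both constants, and shows that \Smooth{} earns a constant
fraction of the optimal reward at every horizon and every noise level. With the
same notation, we show that their second policy \BallEx{} has risk of exact
order $\sqrt{pt}$ on long horizons, which answers a question in their paper.
\end{abstract}

\section{Introduction}

A service that recommends items to a new user has to learn her taste from the
same recommendations by which she will judge it. In the model of Deshpande and
Montanari \cite{DM13}, the user is an unknown vector
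$\theta\sim\normal(0,\id_p/p)$ and the catalogue is a known set of arms
$\cX_p\subseteq\reals^p$. In round $t=1,2,\dots$ the system picks
$x_t\in\cX_p$ and receives the rating
\begin{align*}
y_t=\<x_t,\theta\>+z_t\,,
\end{align*}
where $z_t\sim\normal(0,\sigma^2)$ is independent of $\theta$, of $x_t$ and of
the earlier rounds. A policy draws $x_t$, using fresh randomness, from a
distribution determined by the history
$\cF_{t-1}\equiv\sigma(\{x_\ell,y_\ell\}_{\ell<t})$. Its expected reward in
round $t$ is $r_t\equiv\E\<x_t,\theta\>$.

The main theorem of \cite{DM13} concerns the data poor regime, where $t$ is at
most proportional to $p$. The achievable reward is governed by the expected
length $\E\norm{\hth_t}$ of the posterior mean $\hth_t$, and the difficulty is
to bound this length from below. The original proof does so in three stages:
\begin{enumerate}
\item It bounds $\E\norm{\hth_t}^2$ from below, through a recursion and a
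determinant estimate.
\item It shows that $\norm{\hth_t}$ has sub-Gaussian tails, using the large
deviation theorem of Juditsky and Nemirovski for vector-valued martingales
\cite{JN08}.
\item It passes from the second moment to the first by truncating, integrating
the tail and tuning the truncation level.
\end{enumerate}

We work with the first moment directly. If $\xi_t$ is the part of
$\hth_{t+1}-\hth_t$ orthogonal to $\hth_t$, then Jensen's inequality gives
\begin{align}\label{eq:intro}
\big(\E\norm{\hth_{t+1}}\big)^2\;\ge\;
\big(\E\norm{\hth_t}\big)^2+\big(\E\norm{\xi_t}\big)^2\,.
\end{align}
The last term involves a single round, and an elementary trace bound controls
it. This one recursion replaces all three stages.

Section \ref{sec:Results} states the theorems and compares them with the
original ones. Section \ref{sec:Rel} discusses earlier work, and Section
\ref{sec:Assm} comments on the assumption made on the arms. Sections
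\ref{sec:Proof} and \ref{sec:Proof2} contain the proofs, which invoke no result
from the references. The whole proof of the main theorem is in Section
\ref{sec:Proof}.

\section{Main results}\label{sec:Results}

Write $\norm{\cdot}$ for the Euclidean norm and $\Ball(1)$ for the closed unit
ball of $\reals^p$. The hypothesis on the arms is that of \cite{DM13}.

\begin{assumption}\label{assm:1}
There are constants $\kappa,\gamma>0$ and a set $\cX'_p$, with
$\cX'_p\subseteq\cX_p\subseteq\Ball(1)$, for which the following hold.
\begin{enumerate}
\item Every $x\in\cX'_p$ is the mean of a probability distribution $\prob_x$ on
$\cX_p$ that satisfies $\int zz^\sT\,\prob_x({\rm d}z)\succeq(\gamma/p)\id_p$.
\item Every $w\in\reals^p$ satisfies
$\sup_{x\in\cX'_p}\<x,w\>\ge\kappa\norm{w}$.
\end{enumerate}
\end{assumption}

Let $\Delta\equiv p\sigma^2>0$ be the noise-to-signal ratio, and let
$\hth_t\equiv\E(\theta|\cF_{t-1})$ be the posterior mean.\footnote{In
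\cite{DM13} the posterior mean is also displayed as a ridge estimate, with the
penalty printed as $\norm{\theta}^2/(2p)$. The penalty that matches the prior,
and the formulas used in the proofs there, is $p\norm{\theta}^2/2$.} Its
direction is $v_t\equiv\hth_t/\norm{\hth_t}$, with $v_t\equiv e_1$ if
$\hth_t=0$. The projection orthogonal to this direction is
$\proj_t\equiv\id_p-v_tv_t^\sT$. The two policies of \cite{DM13} act as follows
in round $t$.
\begin{description}
\item[\normalfont\Smooth.] Take a maximizer $\xtil_t$ of $\<x,\hth_t\>$ over
$x\in\cX'_p$, and draw $x_t$ from $\prob_{\xtil_t}$.
\item[\normalfont\BallEx.] Here $\cX_p=\Ball(1)$. Draw a fresh uniform unit
vector $u_t$ and play
\begin{align*}
x_t=\sqrt{1-\beta_t^2}\,v_t+\beta_t\proj_tu_t\,,\qquad
\beta_t^2\equiv\tfrac23\min(p\Delta/t,1)^{1/2}\,.
\end{align*}
\end{description}
The definition of \Smooth{} presupposes that the maximum is attained and that
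the choices of $\xtil_t$ and $\prob_x$ are measurable. Ties may be broken by any
measurable rule.

The main theorem bounds $r_t$ and the cumulative reward
$R_t\equiv\sum_{\ell=1}^tr_\ell$ in terms of
\begin{align*}
\tau\equiv p(\Delta+1)\,,\qquad
\varphi_t\equiv\min\Big(\frac{t-1}{\tau},\,1\Big)^{1/2}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $\Delta>0$, and let Assumption \ref{assm:1} hold. For all
$t\ge1$, every policy has $r_t\le\varphi_t$, while \Smooth{} has
$r_t\ge\kappa\gamma\,\varphi_t/15$. Consequently
\begin{align*}
R_t&\ge C_1\,t^{3/2}p^{-1/2}&&\text{for \Smooth{} and }1<t\le\tau\,,\\
R_t&\le C_2\,t^{3/2}p^{-1/2}&&\text{for every policy and }1\le t\le\tau\,,
\end{align*}
where
\begin{align*}
C_1=\frac{\kappa\gamma}{45\sqrt{\Delta+1}}\,,\qquad
C_2=\frac{2}{3\sqrt{\Delta+1}}\,.
\end{align*}
\end{theorem}

This contains Theorem 1 of \cite{DM13}. That theorem assumes in addition that
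$p\Delta\ge2$, covers the shorter range $t\le p\Delta$, and has the constants
\begin{align*}
C_1^{\rm DM}=\frac{\kappa\gamma\sqrt\Delta}{96\,\alpha\,(\Delta+1)}\,,\qquad
C_2^{\rm DM}=\frac{2}{3\sqrt\Delta}\,,\qquad
\alpha=1+\Big[3\log\frac{384(\Delta+1)}{\gamma\Delta}\Big]^{1/2}.
\end{align*}
Taking traces in Assumption \ref{assm:1}.1 gives $\gamma\le1$, so the logarithm
is positive and $\alpha>1$. Hence $C_1>C_1^{\rm DM}$ and $C_2<C_2^{\rm DM}$ for
all values of the parameters. Moreover, the two bounds on $r_t$ differ by the
factor $15/(\kappa\gamma)$ whatever $t$ and $\Delta$ are. Thus \Smooth{} has
constant-optimal cumulative reward at all times, the first of the three
properties that \cite{DM13} asks of a good policy.

On long horizons a finer measure is the risk $\ropt t-R_t$. For the unit ball,
the expected reward of an oracle that knows $\theta$ is
$\ropt\equiv\E\norm\theta$.

\begin{theorem}\label{thm:long}
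Let $p\ge2$, $\Delta>0$ and $\cX_p=\Ball(1)$. For all $t>p\Delta$, the risk of
\BallEx{} satisfies
\begin{align*}
\frac{\sqrt\Delta}{6}\,\sqrt{pt}\;\le\;\ropt t-R_t\;\le\;
\frac{8(\Delta+1)}{\sqrt\Delta}\,\sqrt{pt}\,.
\end{align*}
\end{theorem}

Theorem 2 of \cite{DM13} gives the upper bound
$70(\Delta+1)\Delta^{-1/2}(pt)^{1/2+\omega(p)}$ with $\omega(p)=1/(2(p+2))$, and
the exact scaling is left open there. Theorem \ref{thm:long} shows that the
exponent is $1/2$.

Deshpande and Montanari explain the rate $t^{3/2}p^{-1/2}$ by a noiseless
heuristic. Each round reveals a new coordinate of $\theta$, of size about
$p^{-1/2}$. Squared lengths add, so the estimate has length about $\sqrt{t/p}$
after $t$ rounds. Inequality \eqref{eq:intro} turns this picture into a proof:
it survives noise and adaptivity once lengths are replaced by expected lengths.

\section{Related work}\label{sec:Rel}

Confidence bound policies for linear bandits were developed by Auer
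\cite{Aue02}, Dani, Hayes and Kakade \cite{DHK08}, and Abbasi-Yadkori, P\'al and
Szepesv\'ari \cite{APS11}. Rusmevichientong and Tsitsiklis \cite{RT10} found the
optimal order of the risk on the sphere, using a policy that alternates
exploration and exploitation. More recently, Zhu, Duchi and Van Roy \cite{ZDV26}
separated the regret of Thompson sampling under a Gaussian prior into a burn-in
term and a long run term. These works bound the regret, which in the data poor
regime is comparable to the whole reward of the oracle.

The closest work is \cite{DM13}, which contains the only earlier proof of the
main theorem that we know. Besides the model and the policies, we take from it
the reduction of the reward to $\E\norm{\hth_t}$ and the martingale view of
$\hth_t$. Our upper bound is their variance decomposition with a different trace
estimate. What is new is the proof of the lower bound. For Theorem
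\ref{thm:long} we use their recursion for the posterior variance, but run it
conditionally on $\theta$. The idea of conditioning on $\theta$ and then
integrating $1/\norm\theta$ comes from \cite{RT10}.

Singhvi, Zou and Bhattacharjee \cite{SZB26} obtain exact regret curves for $t$
proportional to $p$ in a different model, where fresh Gaussian arms are offered
in each round. They control $\norm{\hth_t}^2$ through the concentration of
$\norm\theta^2$. This leaves an error of order $p^{-1/2}$, which exceeds
$\varphi_t^2$ in the early rounds covered by Theorem \ref{thm:main}.

We claim no novelty for \eqref{eq:intro} as a fact about martingales. Reducing a
vector-valued martingale to a planar one of the same length is an idea of
Kallenberg and Sztencel \cite{KS91}. Inequalities in which squared $L^1$ norms
add along a martingale are known from the complex convexity theory of Davis,
Garling and Tomczak-Jaegermann \cite{DGT84}. Related estimates appear in the
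work of Bourgain \cite{Bou83} and M\"uller \cite{Mul12} on Hardy martingales.

\section{On Assumption \ref{assm:1}}\label{sec:Assm}

Each constant in the assumption enters the proof once. The constant $\kappa$
converts the length of $\hth_t$ into reward, and $\gamma$ makes $\hth_t$ move
orthogonally to itself. The upper bound needs only $\cX_p\subseteq\Ball(1)$.

Since $\gamma$ bounds a second moment, one might expect $\sqrt\gamma$ in place
of $\gamma$ in $C_1$. The following example, which is not used later, rules this
out. Let $\kappa\le\gamma\le1/2$, let $\cX_p=\Ball(1)$, and let $\cX'_p$ be the
sphere of radius $\kappa$. Let $\prob_x$ return a uniform unit vector with
probability $\gamma$, and $x/(1-\gamma)$ otherwise. Then Assumption \ref{assm:1}
holds and $\E\norm{x_1}=\gamma+\kappa\le2\gamma$. We have
$\hth_2=y_1x_1/(\Delta+\norm{x_1}^2)$ and
$\E(y_1^2|x_1)=(\Delta+\norm{x_1}^2)/p$, so \Smooth{} earns
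\begin{align*}
R_2=\kappa\,\E\norm{\hth_2}\le\frac{\kappa\,\E\norm{x_1}}{\sqrt{p\Delta}}
\le\frac{2\kappa\gamma}{\sqrt{p\Delta}}\,.
\end{align*}

\section{Proof of Theorem \ref{thm:main}}\label{sec:Proof}

We first recall the Gaussian posterior update, which is valid for every policy.
Given $\cF_{t-1}$, the law of $\theta$ has the form $\normal(\hth_t,A_t/p)$,
starting from $\hth_1=0$ and $A_1=\id_p$. Indeed, suppose this holds at time
$t$. The draw of $x_t$ carries no further information on $\theta$. So, given
$\cG_t\equiv\sigma(\cF_{t-1},x_t)$, the pair $(\theta,y_t)$ is Gaussian, and
$y_t$ has variance $(\Delta+x_t^\sT A_tx_t)/p$ and covariance $A_tx_t/p$ with
$\theta$. Let $g_t$ be $y_t$ standardized under this conditional law. Then
$g_t\sim\normal(0,1)$ is independent of $\cG_t$, and conditioning on it gives a
Gaussian law with
\begin{align}\label{eq:update}
\hth_{t+1}=\hth_t+g_tb_t\,,\qquad A_{t+1}=A_t-p\,b_tb_t^\sT\,,\qquad
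b_t\equiv\frac{A_tx_t}{\sqrt{p(\Delta+x_t^\sT A_tx_t)}}\,.
\end{align}
In particular $0\preceq A_t\preceq\id_p$, so
$\norm{A_tx_t}^2\le x_t^\sT A_tx_t\le1$. As $q/(\Delta+q)$ increases with $q$,
it follows that
\begin{align}\label{eq:step}
\norm{b_t}^2\le\frac1\tau\,,\qquad\text{and hence}\qquad
\Tr(A_t)\ge p\Big(1-\frac{t-1}{\tau}\Big)\,.
\end{align}
Finally, $\E(\theta|\cG_t)=\hth_t$ gives $r_t=\E\<x_t,\hth_t\>$.

\subsection{Upper bound on reward}

We have $1=\E\norm\theta^2=\E\norm{\hth_t}^2+\E\,\Tr(A_t)/p$. By
Cauchy--Schwarz, \eqref{eq:step} and $\Tr(A_t)\ge0$,
\begin{align*}
r_t^2\le\E\norm{\hth_t}^2=1-\E\,\Tr(A_t)/p\le\varphi_t^2\,.
\end{align*}
Therefore
$R_t\le\tau^{-1/2}\int_0^t\sqrt s\,{\rm d}s=C_2\,t^{3/2}p^{-1/2}$.

\subsection{Lower bound on reward}

Put $m_t\equiv\E\norm{\hth_t}$.

\begin{lemma}\label{lem:length}
Under the hypotheses of Theorem \ref{thm:main}, \Smooth{} has
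$m_t\ge\gamma\varphi_t/15$ for all $t\ge1$.
\end{lemma}

Since $\E(x_t|\cF_{t-1})=\xtil_t$, Assumption \ref{assm:1}.2 and the lemma give
\begin{align*}
r_t=\E\<\xtil_t,\hth_t\>\ge\kappa m_t\ge\kappa\gamma\,\varphi_t/15\,.
\end{align*}
For $2\le t\le\tau$, the bound $R_t\ge C_1t^{3/2}p^{-1/2}$ then follows from
\begin{align*}
\sqrt\tau\,\sum_{\ell=1}^t\varphi_\ell=\sum_{n=0}^{t-1}\sqrt n
\ge\sum_{n=0}^{t-1}\frac{n}{\sqrt{t-1}}=\frac{t\sqrt{t-1}}2
\ge\frac{t^{3/2}}3\,.
\end{align*}

\subsection{Proof of Lemma \ref{lem:length}}

Split $\hth_{t+1}=\hth_t+g_tb_t$ into its parts along $v_t$ and orthogonal to
$v_t$. This shows that it has the same length as the planar vector
\begin{align*}
W\equiv\big(\,\norm{\hth_t}+g_t\<v_t,b_t\>\,,\;|g_t|\,\norm{\proj_tb_t}\,\big)\,.
\end{align*}
Everything here except $g_t$ is $\cG_t$-measurable, so
$\E W=\big(m_t,\sqrt{2/\pi}\;\E\norm{\proj_tb_t}\big)$. Jensen's inequality
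$\E\norm W\ge\norm{\E W}$ therefore reads
\begin{align}\label{eq:pyth}
m_{t+1}^2\ge m_t^2+\frac2\pi\big(\E\norm{\proj_tb_t}\big)^2\,.
\end{align}

To bound the last term, we use in turn that the denominator of $b_t$ is at most
$\sqrt\tau$, that $\norm{\proj_tA_tx_t}\le1$, and Assumption \ref{assm:1}.1
conditionally on $\cF_{t-1}$:
\begin{align*}
\sqrt\tau\;\E\norm{\proj_tb_t}\ge\E\norm{\proj_tA_tx_t}
\ge\E\norm{\proj_tA_tx_t}^2\ge\frac\gamma p\,\E\,\Tr(A_t\proj_tA_t)\,.
\end{align*}
If $t-1\le\tau/8$, then $\Tr(A_t)\ge7p/8$ by \eqref{eq:step}. Since
$A_t^2\succeq2A_t-\id_p$ and $p\ge2$, we get
\begin{align*}
\Tr(A_t\proj_tA_t)=\Tr(A_t^2)-\norm{A_tv_t}^2
\ge2\,\Tr(A_t)-p-1\ge\frac{3p}4-1\ge\frac p4\,.
\end{align*}

By \eqref{eq:pyth}, the increment $m_{\ell+1}^2-m_\ell^2$ is thus always
nonnegative, and it is at least $\gamma^2/(8\pi\tau)$ when $\ell-1\le\tau/8$. At
least $\min(t-1,\tau)/8$ of the indices $\ell=1,\dots,t-1$ meet this condition.
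Hence $m_t^2\ge\gamma^2\varphi_t^2/(64\pi)$. As $64\pi<15^2$, this proves the
lemma and Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:long}}\label{sec:Proof2}

We keep the notation of Section \ref{sec:Proof}, now for \BallEx. Let
$S_t\equiv\Tr(A_t)/p\in[0,1]$ be the total posterior variance, and put
$K\equiv(\Delta+1)/\sqrt\Delta$. Since $p\norm\theta^2$ is chi-squared with $p$
degrees of freedom,
$\E\norm\theta^k=(2/p)^{k/2}\,\Gamma(\frac{p+k}2)/\Gamma(\frac p2)$ for $k>-p$.
Comparing $k=-1$ with $k=1$, and using $\E\norm\theta\le1$, we obtain
\begin{align}\label{eq:inverse}
\E\frac1{\norm\theta}=\frac{p}{p-1}\,\E\norm\theta\le2\,.
\end{align}

\begin{lemma}[Posterior variance given $\theta$]\label{lem:var}
For all $t\ge1$, almost surely $\E(S_t|\theta)\le\frac32K\sqrt{p/t}$.
\end{lemma}

\begin{proof}
Write $s_t\equiv\E(S_t|\theta)$. We may assume that $s_t>0$. We may also assume
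that $t\ge p\Delta$, since otherwise the claimed bound exceeds $1$.

The vector $u_\ell$ is independent of $(\cF_{\ell-1},\theta)$, and
$1-\beta_\ell^2\ge1/3\ge\beta_\ell^2/p$. Therefore
\begin{align*}
\E(x_\ell x_\ell^\sT|\cF_{\ell-1},\theta)
=(1-\beta_\ell^2)\,v_\ell v_\ell^\sT+\frac{\beta_\ell^2}p\,\proj_\ell
\succeq\frac{\beta_\ell^2}p\,\id_p\,.
\end{align*}
By \eqref{eq:update},
$S_\ell-S_{\ell+1}=\norm{b_\ell}^2\ge\norm{A_\ell x_\ell}^2/\tau$. Using
$\Tr(A_\ell^2)\ge pS_\ell^2$ and then Jensen's inequality, we find
\begin{align*}
s_\ell-s_{\ell+1}\ge\frac{\beta_\ell^2}{p\tau}\,\E\big(\Tr(A_\ell^2)\big|\theta\big)
\ge\frac{\beta_\ell^2}\tau\,s_\ell^2
\ge\frac{\beta_\ell^2}\tau\,s_\ell s_{\ell+1}\,.
\end{align*}
Divide by $s_\ell s_{\ell+1}$ and sum over $\ell<t$. Since $s_1=1$ and
$\beta_\ell\ge\beta_t$,
\begin{align*}
\frac1{s_t}\ge1+\frac{(t-1)\beta_t^2}\tau\ge\frac{t\beta_t^2}\tau
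=\frac2{3K}\sqrt{\frac tp}\,,
\end{align*}
which is the claim.
\end{proof}

\begin{lemma}[Length of the posterior mean]\label{lem:gap}
For all $t\ge1$, we have $0\le\ropt-m_t\le3K\sqrt{p/t}$.
\end{lemma}

\begin{proof}
Let $V\equiv\E(\norm\theta\,|\cF_{t-1})$, so that $\E V=\ropt$. Conditional
Jensen inequalities give $V\ge\norm{\hth_t}$, $V^2\le\norm{\hth_t}^2+S_t$ and
$1/V\le\E(\norm\theta^{-1}|\cF_{t-1})$. As $S_t$ is $\cF_{t-1}$-measurable,
\begin{align*}
0\le V-\norm{\hth_t}\le\frac{V^2-\norm{\hth_t}^2}V\le\frac{S_t}V
\le\E\Big(\frac{S_t}{\norm\theta}\,\Big|\,\cF_{t-1}\Big)\,.
\end{align*}
Taking expectations yields
$0\le\ropt-m_t\le\E\big[\E(S_t|\theta)/\norm\theta\big]$. Now apply Lemma
\ref{lem:var} and \eqref{eq:inverse}.
\end{proof}

The reward of \BallEx{} is $r_\ell=(1-\beta_\ell^2)^{1/2}m_\ell$. Since
$m_\ell\le1$ and $\beta_\ell^2\le K\sqrt{p/\ell}$, Lemma \ref{lem:gap} gives
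\begin{align*}
\ropt-r_\ell\le(\ropt-m_\ell)+\beta_\ell^2\le4K\sqrt{p/\ell}\,.
\end{align*}
Summing over $\ell\le t$ proves the upper bound $8K\sqrt{pt}$.

For the lower bound, $m_\ell\le\ropt$ implies $r_\ell\le(1-\beta_t^2/2)\,\ropt$
for all $\ell\le t$. Also $\ropt\ge1/2$, by \eqref{eq:inverse} and Jensen's
inequality. For $t>p\Delta$ we conclude that
$\ropt t-R_t\ge t\beta_t^2/4=\sqrt{p\Delta t}/6$.\qed

\end{document}
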